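\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\opt}{opt}

\title{Anti-Concentration and Near-Optimal One-Class Learning\\ of Spectrahedra in Gaussian Space}
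\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of spectrahedra, the subsets of $\R^n$ defined by a $k\times k$ linear matrix inequality, under the Gaussian measure. We first show that the measure of any spectrahedron varies at rate at most $\widetilde O(k^{2/3})$ under dilation, so that the Tracy--Widom scale is extremal. We then turn to one-class learning, where the data must be covered by a set nearly as small as the best spectrahedron. For any data distribution that overlaps the Gaussian, we solve this problem in time $n^{\widetilde O(k^{1/3})}$ at fixed accuracy. The same time suffices for learning from positive examples and for reliable agnostic learning, where polynomial regression was known to give $n^{O(k)}$. We finish with a statistical query lower bound $n^{\Omega(k^{1/3})}$ for one-class learning, which determines the exponent. We also show that the largest Gaussian surface area of a spectrahedron lies between $\Omega(k^{1/6})$ and $\widetilde O(k^{1/3})$. Thus Nazarov's bound for polytopes does not extend to spectrahedra, and Ball's bound for convex sets is not attained by them.
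\end{abstract}

\section{Introduction}

This paper is concerned with the cost of learning a set of the form
\begin{equation}\label{def-K}
K=\Big\{x\in\R^n~:~x_1A_1+\cdots+x_nA_n\preceq B\Big\}
\end{equation}
under the standard Gaussian measure $\gamma$. Here $A_1,\ldots,A_n,B$ are unknown real symmetric $k\times k$ matrices and $\preceq$ is the semidefinite order. Such a set is called a spectrahedron of size $k$. Spectrahedra are the feasible regions of semidefinite programs, and diagonal matrices give the intersections of $k$ halfspaces.

The general method for such problems is due to Klivans, O'Donnell and Servedio \cite{KOS08}. Sets of Gaussian surface area at most $\Gamma$ can be learned in time $n^{O(\Gamma^2)}$ at fixed accuracy, and the same parameter governs learning from positive examples \cite{KTZ19}. For $k$ halfspaces, Nazarov's bound $\Gamma=O(\sqrt{\log k})$ (see \cite{KOS08}) gives quasi-polynomial time. Arunachalam and Yao \cite{AY22} began the extension of this theory to spectrahedra. They obtained anti-concentration, noise sensitivity and learning results when all the $A_i$ are positive semidefinite, and the general case remained open.

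For a general spectrahedron, the bounds we know of use only that $K$ is convex and depends on at most $k^2$ linear forms. Ball's theorem \cite{Ball93} gives $\Gamma=O(\sqrt k)$, hence time $n^{O(k)}$. Without noise, dimension reduction \cite{Vem10} gives time $\mathrm{poly}(n)\,2^{\mathrm{poly}(k)}$. When the approximating polynomial has to bound the indicator of $K$ pointwise, \cite{KSV26} gives degree $\widetilde O(k^{10})$. It was therefore not known whether spectrahedra behave like polytopes or like arbitrary convex sets in dimension $k^2$.

We show that they do neither. Our main result concerns one-class learning, also called minimum volume set estimation \cite{SN06}, with $\gamma$ as the reference measure. When the data distribution overlaps $\gamma$, its statistical query complexity at small fixed accuracy is
\[
n^{\widetilde\Theta(k^{1/3})}\qquad\text{for } n\geq Ck^4 .
\]
The upper bound is a running time. It holds for all $n$ and $k$, with no positivity, regularity or margin assumption on the matrices. It carries over to PAC learning from positive examples and to reliable agnostic learning \cite{KKM12}.

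The upper bound is obtained in two stages. The first shows that every spectrahedron has a relative margin of about $k^{-2/3}$ under $\gamma$. The reason is algorithmic. The Lanczos method locates the top eigenvalue to precision $\eta$ with about $\eta^{-1/2}$ matrix-vector products \cite{KW92}, so it reads only about $k\eta^{-1/2}$ linear forms of $x$. That many Gaussian observations cannot detect a dilation by $1+\eta$ unless $k\eta^{-1/2}\cdot\eta^2\gtrsim1$. Bounding the sharpness of a threshold by the cost of a decision tree is an idea of \cite{OS07}, developed through relative entropy in \cite{DM23}. The connection between spectral edges and matrix-vector queries is used in the opposite direction, for one specific ensemble, in \cite{BHSW20}.

The second stage turns this margin into an algorithm. Chebyshev polynomials convert margins into low degree, as in \cite{KS08}, and one-sided polynomials lead to convex programs, as in \cite{KT14}. We minimize an integral loss on a ball and enforce domination by positive-part penalties, as is done for neural networks in \cite{KLW20}. The difficulty is that membership in $K$ controls only one end of the spectrum, whereas a Chebyshev polynomial explodes at both. We control the other end by a second polynomial, which is constrained on reflected and slightly perturbed copies of the data.

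For the lower bound, we construct an explicit density that matches $k^{1/3}$ moments of the Gaussian unitary ensemble and vanishes when the operator norm exceeds a typical value.

The same arguments place the largest Gaussian surface area of a spectrahedron between $\Omega(k^{1/6})$ and $\widetilde O(k^{1/3})$. For fully agnostic learning they give time $n^{\widetilde O(k^{2/3})}$ and a statistical query lower bound $n^{\Omega(k^{1/6})}$, which excludes quasi-polynomial algorithms of that type. We do not close these last two gaps. We also claim no lower bound for the noiseless and reliable models.

Section \ref{sec2} states the learning problem and normalizes the matrix inequality. Section \ref{sec3} proves the dilation estimate and the upper bound on the surface area. Section \ref{sec4} describes the learning scheme and proves its guarantee. Section \ref{sec5} contains the lower bounds. A standard lemma on random embeddings is proved in the appendix.

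\section{Spectrahedra and one-class learning}\label{sec2}

\subsection{The learning problem}

We fix $n\geq2$ and $k\geq1$, and we write $\Sc_k$ for the family of sets \eqref{def-K}. The standard Gaussian measure is $\gamma$ and its density is $\varphi$, in any dimension. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Running times count arithmetic operations on reals and Gaussian draws.

For a probability measure $\mu$ on $\R^n$, we set
\[
\opt_k(\mu)=\inf\big\{\gamma(K)~:~K\in\Sc_k,\ \mu(K)=1\big\}.
\]

\begin{Definition}
Given independent samples from $\mu$, an algorithm solves the one-class problem with accuracy $\eps$ if, with probability at least $2/3$, it returns a membership rule for a set $S\subset\R^n$ such that
\[
\mu(S)\geq1-\eps\qquad\text{and}\qquad\gamma(S)\leq\opt_k(\mu)+\eps .
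\]
\end{Definition}

The set $S$ need not be a spectrahedron. Our upper and lower bounds are both proved under the following overlap assumption.

\medskip
\noindent\textbf{(H$\mu,\eps$)} The total variation distance between $\mu$ and $\gamma$ is at most $1-\eps$. Equivalently, there is $f:\R^n\to[0,1]$ such that $f\,d\gamma\leq d\mu$ and $\int f\,d\gamma\geq\eps$.
\medskip

The rest of $\mu$ is arbitrary and may be singular. Under \textbf{(H$\mu,\eps$)}, every set $K$ with $\mu(K)=1$ satisfies $\gamma(K)\geq\eps$.

A statistical query (SQ) algorithm \cite{Kea98} does not see samples. It submits functions with values in $[-1,1]$ and receives their expectations up to an adversarial error $\tau$, called the tolerance.

\subsection{The normalized pencil}

Let $K\in\Sc_k$ have measure $v=\gamma(K)>0$. We define its barycenter and its dilates by
\[
\bar x=\frac1v\int_Kx\,d\gamma(x),\qquad K_s=\bar x+s(K-\bar x),\quad s>0 .
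\]

\begin{Proposition}\label{prop-pencil}
There is a linear map $\Ac$ from $\R^n$ to the symmetric $k\times k$ matrices such that, with $Y(x)=\Ac(x-\bar x)$, the following hold.
\begin{enumerate}[(i)]
\item $K_s=\{x:\lmax(Y(x))\leq s\}$ for all $s>0$.
\item $|\bar x|^2\leq2\log(1/v)$, and $\|\Ac(y)\|\leq2|y|/v$ for all $y\in\R^n$.
\item For all $t\geq0$,
\[
\gamma\big\{y:\lmax(\Ac(y))>1+2(|\bar x|+t)/v\big\}\leq e^{-t^2/4}/v .
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
Jensen's inequality gives $e^{|\bar x|^2}\leq v^{-1}\int_Ke^{\bar x\cdot x}d\gamma\leq v^{-1}e^{|\bar x|^2/2}$, which is the first part of (ii).

A log-concave probability measure gives mass at least $1/e$ to every closed halfspace containing its barycenter \cite{LV07}. If $K\subset\{x:(x-\bar x)\cdot u\leq r\}$ with $|u|=1$, we apply this to $\gamma(\cdot\,|K)$ and get $1/e\leq r/(v\sqrt{2\pi})$. Hence $r\geq v/2$. As $K$ is closed and convex, it contains the ball of radius $v/2$ around $\bar x$.

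Write $A(y)=\sum_iy_iA_i$ and $L=B-A(\bar x)\succeq0$. For small $y$, both matrices $L\pm A(y)$ are positive semidefinite. If $Lw=0$, this forces $w^\top A(y)w=0$, and then $(L+A(y))w=0$. So every $A(y)$ vanishes on the kernel of $L$. We set $\Ac(y)=L^{-1/2}A(y)L^{-1/2}$, with the pseudo-inverse. This gives (i), and the ball contained in $K$ gives the second part of (ii).

Finally, suppose that $|y-x|\leq t$ for some $x\in K$. The top eigenvalue of $\Ac(y)=Y(x)+\Ac(\bar x)+\Ac(y-x)$ is then at most $1+2(|\bar x|+t)/v$. So (iii) follows from the concentration inequality $\gamma(K)\,\gamma\{\mathrm{dist}(\cdot,K)>t\}\leq e^{-t^2/4}$ of \cite{Mau91}.
\end{proof}

We will use the Chebyshev polynomials $T_q$. They satisfy $|T_q|\leq1$ on $[-1,1]$, the absolute values of their coefficients sum to at most $3^q$, and
\begin{equation}\label{cheb}
T_q(u)\geq\tfrac12(1+\sqrt\delta)^q\geq2^{q\sqrt\delta-1}\qquad\text{for } u\geq1+\delta,\quad 0\leq\delta\leq1 .
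\end{equation}

\section{Anti-concentration at the boundary}\label{sec3}

\subsection{The dilation estimate}

The rate at which the Gaussian measure of a convex set grows under dilation is studied in \cite{DNS22} under the name of total convex influence. For a spectrahedron, counting dimensions bounds it by $O(k)$. The correct exponent is $2/3$.

\begin{Theorem}\label{thm-dil}
There is an absolute constant $c_*\in(0,1/4]$ with the following property. Let $K\in\Sc_k$ have measure $v>0$, and set
\begin{equation}\label{def-eta}
\ell=\log(e/v),\qquad\eta=c_*\,v^{1/3}\,\ell^{-3/2}\,(k\log2k)^{-2/3}.
\end{equation}
Then $\gamma(K_{1+s})\leq v\,e^{6s/\eta}$ for all $s\geq0$. In particular,
\begin{equation}\label{deriv}
\frac{d}{ds}\gamma(K_s)\Big|_{s=1}\leq C(k\log2k)^{2/3}.
\end{equation}
\end{Theorem}

The proof rests on two lemmas. For a symmetric $k\times k$ matrix $Y$ and a vector $w\neq0$, the Lanczos estimate of the top eigenvalue is
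\[
\rho_q(Y,w)=\max\big\{\psi^\top Y\psi~:~|\psi|=1,\ \psi\in\mathrm{span}(w,Yw,\ldots,Y^qw)\big\}.
\]
It is a function of the vectors $w,Yw,\ldots,Y^{q+1}w$, and it satisfies
\begin{equation}\label{ritz}
\rho_q(Y,w)\leq\lmax(Y),\qquad\rho_q(sY,w)=s\rho_q(Y,w)\quad\text{for } s>0 .
\end{equation}
The first lemma is a form of the classical bound of \cite{KW92}.

\begin{Lemma}\label{lem-lanczos}
Let $R\geq1$, $\eta,\delta\in(0,1/4]$ and $q\geq C\sqrt{R/\eta}\,\log\big(Rk/(\eta\delta)\big)$. Suppose that $\lmin(Y)\geq-R$ and $\lmax(Y)\geq1-\eta/2$. If $w$ is a standard Gaussian vector in $\R^k$, then
\[
\P\big(\rho_q(Y,w)\leq1-\eta\big)\leq2\delta .
\]
\end{Lemma}

\begin{proof}
Let $u$ be the increasing affine map from $[-R,1-\eta]$ onto $[-1,1]$. Then $u(\lmax(Y))\geq1+\eta/(2R)$. Put $\psi=T_q(u(Y))w$, and let $w_1$ be the coordinate of $w$ along a top eigenvector. Expanding in an eigenbasis gives
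\[
\psi^\top\big(Y-(1-\eta)I\big)\psi\geq\frac\eta2\,T_q\Big(1+\frac\eta{2R}\Big)^2w_1^2-2R|w|^2 .
\]
With probability at least $1-2\delta$, we have $|w_1|\geq\delta$ and $|w|^2\leq k/\delta$. On this event the right side is positive, by \eqref{cheb} and the choice of $q$.
\end{proof}

The second lemma says that few linear observations cannot detect a small dilation. Let $w$ be a random variable independent of $x\in\R^n$. By $Q$ \emph{adaptive observations} of $x$ we mean numbers $a_1\cdot x,\ldots,a_Q\cdot x$, where each vector $a_j$ is a Borel function of $w$ and of the earlier observations.

\begin{Lemma}\label{lem-obs}
Let $\eta\in(0,1/4]$ and $\bar x\in\R^n$. Suppose that $x$ has law $\gamma$ under $\P$ and law $N(\eta\bar x,(1-\eta)^2I)$ under $\P'$, while $w$ has the same law under both. If an event $E$ is determined by $w$ and $Q$ adaptive observations, then for every $r>1$,
\[
\P'(E)\leq\exp\Big(r\eta^2\big(2Q+\tfrac12|\bar x|^2\big)\Big)\,\P(E)^{1-1/r}.
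\]
\end{Lemma}

\begin{proof}
Adding unused coordinates, we may assume $n\geq Q$. By the Gram--Schmidt process, we may also assume that the observations are $\xi_j=e_j\cdot x$ with $e_1,\ldots,e_Q$ orthonormal. A vector in the span of its predecessors is replaced by any new orthogonal unit vector.

Both laws of $x$ have scalar covariance. By induction on $j$, given $w,\xi_1,\ldots,\xi_{j-1}$, the component of $x$ orthogonal to $e_1,\ldots,e_{j-1}$ is therefore Gaussian, with the projected mean and the same scalar covariance. So the conditional law of $\xi_j$ is $N(0,1)$ under $\P$ and $N(m_j,1-\tau)$ under $\P'$, where
\[
m_j=\eta\,e_j\cdot\bar x,\qquad\tau=1-(1-\eta)^2\leq2\eta\leq\tfrac12 .
\]
Let $z_j$ be the ratio of the second density to the first, evaluated at $\xi_j$. A Gaussian integral gives
\[
\E\big[z_j^r\,\big|\,w,\xi_1,\ldots,\xi_{j-1}\big]=\frac{(1-\tau)^{(1-r)/2}}{\sqrt{1+(r-1)\tau}}\exp\Big(\frac{r(r-1)m_j^2}{2(1+(r-1)\tau)}\Big).
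\]
Since $-\log(1-\tau)\leq\tau+\tau^2$ and $\log(1+y)\geq y-y^2/2$ for $y\geq0$, this is at most $\exp(2r^2\eta^2+r^2m_j^2/2)$. Hence the product of the variables $z_j^r\exp(-2r^2\eta^2-r^2m_j^2/2)$ has expectation at most $1$ under $\P$.

Bessel's inequality gives $\sum_jm_j^2\leq\eta^2|\bar x|^2$. The likelihood ratio $Z=\prod_jz_j$ of the observations thus satisfies $\E[Z^r]\leq\exp\big(r^2\eta^2(2Q+|\bar x|^2/2)\big)$. We conclude by applying H\"older's inequality to $\P'(E)=\E[Z\one_E]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-dil}]
Write $F(s)=\gamma(K_s)$ and $\delta=v/60$.

\medskip
\noindent\textit{Step 1. Choice of the parameters.} We have $\lmin(Y(x))\geq-\lmax(\Ac(-x))-\|\Ac(\bar x)\|$. By Proposition \ref{prop-pencil} and the symmetry of $\gamma$, there is $R=C\sqrt\ell/v\geq1$ such that
\begin{equation}\label{far}
\gamma\{x:\lmin(Y(x))<-R\}\leq\delta .
\end{equation}
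Let $q$ be the smallest integer allowed by Lemma \ref{lem-lanczos}, and set $Q=k(q+1)$ and $r=\ell+1$. By \eqref{def-eta},
\[
q+1\leq C\sqrt{R/\eta}\;\ell\,\log(2k)\log(e/c_*).
\]
Since $|\bar x|^2\leq2\ell$, we obtain
\begin{align*}
r\eta^2\big(2Q+\tfrac12|\bar x|^2\big)&\leq C\eta^{3/2}R^{1/2}\ell^2k\log(2k)\log(e/c_*)+2\ell^2\eta^2\\
&\leq Cc_*^{3/2}\log(e/c_*)+2c_*^2 .
\end{align*}
We fix $c_*$ so small that this is at most $1$.

\medskip
\noindent\textit{Step 2. We have $F(1-\eta/2)\geq v/15$.} Let $w$ be a standard Gaussian vector in $\R^k$, and consider the event
\[
E=\{\rho_q(Y(x),w)\leq1-\eta\}.
\]
For a known vector $\psi$, each of the $k$ coordinates of $Y(x)\psi$ is a known affine function of $x$. So $E$ is determined by $w$ and $Q$ adaptive observations.

If $x$ has law $\gamma$, then $x'=\bar x+(1-\eta)(x-\bar x)$ has law $N(\eta\bar x,(1-\eta)^2I)$, and $Y(x')=(1-\eta)Y(x)$. From \eqref{ritz},
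\[
\P'(E)=\P\big(\rho_q(Y(x),w)\leq1\big)\geq v .
\]
Lemma \ref{lem-obs} and Step 1 then give $\P(E)\geq(v/e)^{1+1/\ell}=v/e^2$. On the other hand, Lemma \ref{lem-lanczos} and \eqref{far} give $\P(E)\leq F(1-\eta/2)+3\delta$. The claim follows, since $e^{-2}-1/20\geq1/15$.

\medskip
\noindent\textit{Step 3. Conclusion.} As $K$ is convex and $\gamma$ is log-concave, $\log F$ is concave. Hence, for $s>0$,
\[
\frac{\log F(1+s)-\log F(1)}s\leq\frac{\log F(1)-\log F(1-\eta/2)}{\eta/2}\leq\frac{2\log15}\eta\leq\frac6\eta .
\]
This is the first assertion. The function $F(s)=\int_Ks^n\varphi(\bar x+s(x-\bar x))\,dx$ is differentiable, so $F'(1)\leq6v/\eta$. This gives \eqref{deriv}, because $v^{2/3}\ell^{3/2}$ is bounded on $(0,1]$.
\end{proof}

\begin{Remark}
Let $G$ be a nonzero centered Gaussian symmetric $k\times k$ matrix with an arbitrary covariance. Each event $\{\|G\|\leq t\}$ is a spectrahedron of size $2k$ with barycenter $0$. By \eqref{deriv}, the density of $\log\|G\|$ is bounded by $C(k\log2k)^{2/3}$. Up to the logarithm, no Gaussian matrix has a norm more concentrated than the Tracy--Widom scale.
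\end{Remark}

\subsection{Gaussian surface area}

The Gaussian surface area of a closed convex set is $\Gamma(K)=\int_{\partial K}\varphi\,d\Hc^{n-1}$. By \cite{KOS08}, a class of sets with surface area at most $\Gamma$, where $\Gamma\geq1$, can be agnostically learned under $\gamma$ with excess error $\eps$ in time $n^{O(\Gamma^2/\eps^4)}$.

\begin{Corollary}\label{cor-gsa}
Every $K\in\Sc_k$ satisfies $\Gamma(K)\leq C(k\log2k)^{1/3}$. Hence $\Sc_k$ can be agnostically learned under $\gamma$ in time $n^{O((k\log2k)^{2/3}/\eps^4)}$.
\end{Corollary}

\begin{proof}
If $\gamma(K)=0$, then $K$ lies in a hyperplane and $\Gamma(K)\leq1$. Otherwise, let $\nu(x)$ be the outer unit normal, which is defined almost everywhere on $\partial K$. Write $a(x)=x\cdot\nu(x)$ and $d\omega=\varphi\,d\Hc^{n-1}$ on $\partial K$. Differentiating the formula for $F$ and applying the divergence theorem, we get
\begin{equation}\label{div}
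F'(1)=\int_K(n-|x|^2)\,d\gamma+v|\bar x|^2=\int a\,d\omega+v|\bar x|^2 .
\end{equation}

We combine this with an argument of Nazarov \cite{Naz03}. By convexity, the map $(x,t)\mapsto x+t\nu(x)$, $t>0$, is injective, does not decrease volume and takes its values outside $K$. Therefore
\[
\int\Phi(a)\,d\omega\leq1,\qquad\text{where}\quad\Phi(a)=\int_0^\infty e^{-at-t^2/2}dt .
\]
The Mills ratio $\Phi$ satisfies $\Phi(a)\geq1/(1+a_+)$ and $\Phi(a)\geq a_-$. The second bound and \eqref{div} give $\int a_+\,d\omega\leq F'(1)+1$. The first bound and the Cauchy--Schwarz inequality then give
\[
\Gamma(K)^2\leq\int\frac{d\omega}{1+a_+}\int(1+a_+)\,d\omega\leq\Gamma(K)+F'(1)+1 .
\]
Since $\Gamma(K)$ is finite \cite{Ball93}, the result follows from \eqref{deriv}.
\end{proof}

\section{Polynomial approximation of the smallest spectrahedron}\label{sec4}

Throughout this section, $\eps\in(0,1/4]$ and
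\begin{equation}\label{def-D}
p=\big\lceil C\,k^{1/3}\eps^{-2/3}\log^3(k/\eps)\big\rceil,\qquad D=2p+3,\qquad W=(6n)^D,
\end{equation}
with $C$ large enough. We write $\Theta$ for the set of polynomials on $\R^n$ of degree at most $D$ whose vector of monomial coefficients has Euclidean norm at most $W$.

\subsection{A pair of one-sided polynomials}

For $K\in\Sc_k$ with measure $v\geq\eps$, we use the notation of Proposition \ref{prop-pencil} and set
\[
R=\frac{25\sqrt{\log(1/\eps)}}v,\qquad K^-=\{x:\lmin(Y(x))\geq-R\}.
\]
The sets $K$ and $K^-$ each control one end of the spectrum of $Y(x)$. We attach one polynomial to each of them.

\begin{Proposition}\label{prop-poly}
There are $P_1,P_2\in\Theta$ such that $P_1\leq0$ on $K$, $P_2\leq0$ on $K^-$, and
\[
\int(1-P_1-P_2)_+\,d\gamma\leq\gamma(K)+2\eps .
\]
\end{Proposition}

\begin{proof}
\textit{Step 1. Construction.} Let $U(x)=\big(2Y(x)+(R-1)I\big)/(R+1)$. Then $U(x)\preceq I$ on $K$ and $U(x)\succeq-I$ on $K^-$. We define
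\[
g_1(u)=\frac\eps{2k}(u-1)(u+1)^2T_p(u)^2,\qquad g_2(u)=-\frac\eps{2k}(u+1)(u-1)^2T_p(u)^2,
\]
and $P_j(x)=\Tr g_j(U(x))$ for $j=1,2$. These polynomials have degree at most $D$. They have the required signs, since $g_1\leq0$ on $(-\infty,1]$ and $g_2\leq0$ on $[-1,\infty)$.

Write $U(x)=M_0+\sum_ix_iM_i$. By Proposition \ref{prop-pencil} (ii), $\|M_0\|\leq2$ and $\|M_i\|\leq1$ for $i\geq1$. So the coefficients of $\Tr U(x)^j$ have $\ell^1$ norm at most $k(n+2)^j$. Those of $g_1$ and $g_2$ have $\ell^1$ norm at most $9^p/k$. As $9^p(n+2)^D\leq W$, we have $P_1,P_2\in\Theta$.

\medskip
\noindent\textit{Step 2. The integral.} Take $\eta$ as in \eqref{def-eta} and $s=\eps\eta/(12v)$. Theorem \ref{thm-dil} gives
\[
\gamma(K_{1+s})\leq ve^{\eps/(2v)}\leq v+\eps .
\]
If $x\notin K_{1+s}$, then $U(x)$ has an eigenvalue at least $1+\delta$, where $\delta=s/R\leq1$. Since $v\geq\eps$,
\[
\frac1\delta=\frac{300\sqrt{\log(1/\eps)}}{\eps\eta}\leq C\eps^{-4/3}\log^2(1/\eps)\,(k\log2k)^{2/3}.
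\]
The sum $g_1+g_2=(\eps/k)(u^2-1)T_p(u)^2$ is at least $-\eps/k$ on all of $\R$. For $u\geq1+\delta$, it is at least $(2\eps\delta/k)\,4^{p\sqrt\delta-1}\geq1$, by \eqref{cheb} and \eqref{def-D}. Summing over the eigenvalues, we get $P_1+P_2\geq-\eps$ everywhere and $P_1+P_2\geq1-\eps$ outside $K_{1+s}$. Thus $(1-P_1-P_2)_+\leq\one_{K_{1+s}}+\eps$, and it remains to integrate.
\end{proof}

The sign of $P_1$ can be enforced on the data, which lie in $K$. For $P_2$ we need points of the unknown set $K^-$. Gaussian points will not do, since their probability of leaving $K^-$ may be too large compared with the size of $P_2$. We use reflected data instead.

For $\sigma\in(0,1)$, set $\alpha=\sqrt{1-\sigma^2}$ and let $\mu^\sigma$ be the law of
\[
z=-(\alpha x+\sigma y),\qquad x\sim\mu\ \text{ and }\ y\sim\gamma\ \text{ independent}.
\]
The next lemma shows that $\mu^\sigma$ visits every set of Gaussian measure $\eps$ much more often than it leaves $K^-$.

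\begin{Lemma}\label{lem-reflect}
Suppose that \textbf{(H$\mu,\eps$)} holds, and let $\beta=\eps^{4/\sigma^2}$.
\begin{enumerate}[(i)]
\item If $\gamma(S)\geq\eps$, then $\mu^\sigma(S)\geq\beta$.
\item If $K\in\Sc_k$ and $\mu(K)=1$, then $\mu^\sigma(\R^n\setminus K^-)\leq\beta^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $\xi,\xi'$ be standard Gaussian vectors with correlation $\alpha$. The reverse hypercontractive inequality \cite{Bor82} states that
\[
\E[f(\xi)g(\xi')]\geq\Big(\int f^{1-\alpha}d\gamma\int g^{1-\alpha}d\gamma\Big)^{1/(1-\alpha)}
\]
for all nonnegative $f$ and $g$. We take $f$ from \textbf{(H$\mu,\eps$)} and $g=\one_{-S}$. The left side is at most $\mu^\sigma(S)$. Since $f^{1-\alpha}\geq f$ and $1-\alpha\geq\sigma^2/2$, the right side is at least $\eps^{2/(1-\alpha)}\geq\beta$.

\medskip
\noindent(ii) By linearity,
\[
Y(z)=-\alpha Y(x)-(1+\alpha)\Ac(\bar x)-\sigma\Ac(y),
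\]
and $Y(x)\preceq I$ almost surely. We apply Proposition \ref{prop-pencil} (iii) with $t=6\sqrt{\log(1/\eps)}/\sigma$. Outside an event of probability at most $\eps^{9/\sigma^2}/v\leq\beta^2$, we get
\[
\lmin(Y(z))\geq-2-\frac{6|\bar x|+2\sigma t}v\geq-R .\qedhere
\]
\end{proof}

\subsection{The learning scheme}

Let $\B=\{x:|x|^2\leq n/\eps\}$, so that $\gamma(\R^n\setminus\B)\leq\eps$. On $\B$, the vector of all monomials of degree at most $D$ has norm at most $(1+n/\eps)^{D/2}$. Every $P\in\Theta$ is therefore bounded on $\B$ by
\[
M=W(1+n/\eps)^{D/2}.
\]
We choose
\[
\beta=\frac{\eps^2}{3M},\qquad\sigma^2=\frac{4\log(1/\eps)}{\log(1/\beta)},\qquad\Lambda=\frac3{\eps\beta}.
\]
Then $\beta=\eps^{4/\sigma^2}$, and $\sigma<1$ because $M\geq\eps^{-2}$. On $\Theta^2$ we consider the convex functional
\[
J(P_1,P_2)=\int_\B(1-P_1-P_2)_+\,d\gamma+\Lambda\int_\B(P_1)_+\,d\mu+\Lambda\int_\B(P_2)_+\,d\mu^\sigma .
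\]

\medskip
\noindent\textbf{Algorithm 1.} Set $T=\lceil(60\Lambda M/\eps)^2\rceil$.
\begin{enumerate}
\item Starting from $(0,0)$, perform $T$ steps of projected stochastic subgradient descent for $J$ on $\Theta^2$, in the monomial coefficients and with step size $W^2/(\Lambda M\sqrt{8T})$. Each step uses one fresh point from each of $\gamma$, $\mu$ and $\mu^\sigma$.
\item Let $(\hat P_1,\hat P_2)$ be the average of the iterates.
\item Return $\hat S=\{\hat P_1\leq\eps\}\cup(\R^n\setminus\B)$.
\end{enumerate}

\subsection{Guarantee of the learning scheme}

\begin{Theorem}\label{thm-upper}
Suppose that \textbf{(H$\mu,\eps$)} holds. Algorithm 1 runs in time $(n/\eps)^{O(D)}$ and, with probability at least $9/10$,
\[
\mu(\hat S)\geq1-\eps\qquad\text{and}\qquad\gamma(\hat S)\leq\opt_k(\mu)+8\eps .
\]
It can also be implemented with $(n/\eps)^{O(D)}$ statistical queries of tolerance $(n/\eps)^{-O(D)}$. Run with $\eps/8$ in place of $\eps$, it solves the one-class problem with accuracy $\eps$ in time
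\[
n^{O(k^{1/3}\eps^{-2/3}\log^4(k/\eps))}.
\]
\end{Theorem}

\begin{proof}
\textit{Step 1. The minimum of $J$.} Let $K\in\Sc_k$ satisfy $\mu(K)=1$. Then $\gamma(K)\geq\eps$, and we take $P_1,P_2$ from Proposition \ref{prop-poly}. The first term of $J(P_1,P_2)$ is at most $\gamma(K)+2\eps$, and the second is zero. By Lemma \ref{lem-reflect} (ii), the third is at most $\Lambda M\beta^2=\eps$. Hence $\min J\leq\opt_k(\mu)+3\eps$.

\medskip
\noindent\textit{Step 2. Optimization.} The set $\Theta^2$ lies in the ball of radius $\sqrt2\,W$, and the stochastic subgradients have norm at most $4\Lambda M/W$. For radius $r$, gradient bound $G$ and step size $r/(G\sqrt T)$, the averaged iterate has expected excess value at most $rG/\sqrt T$ (see \cite{NJLS09}). Here this is at most $6\Lambda M/\sqrt T\leq\eps/10$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{Jhat}
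J(\hat P_1,\hat P_2)\leq\opt_k(\mu)+4\eps\leq2 .
\end{equation}
There are at most $2(n+1)^D$ coefficients and $T=(n/\eps)^{O(D)}$, which gives the running time.

For the SQ version, we integrate out $y$ in the definition of $\mu^\sigma$. Each coordinate of a subgradient of $J$ is then the expectation under $\mu$ of a known function bounded by $(n/\eps)^{O(D)}$. An error of norm $\zeta$ in each subgradient adds at most $2\sqrt2\,W\zeta$ to the excess value. So tolerance $(n/\eps)^{-O(D)}$ is enough for \eqref{Jhat}.

\medskip
\noindent\textit{Step 3. The returned set.} By \eqref{Jhat} and Markov's inequality, both $\mu(\B\cap\{\hat P_1>\eps\})$ and $\mu^\sigma(\B\cap\{\hat P_2>\eps\})$ are at most $2/(\Lambda\eps)<\beta$. The first bound gives $\mu(\hat S)\geq1-\eps$. The second bound and Lemma \ref{lem-reflect} (i) give
\[
\gamma(\B\cap\{\hat P_2>\eps\})<\eps .
\]
On $S'=\B\cap\{\hat P_1\leq\eps,\ \hat P_2\leq\eps\}$, the first integrand of $J$ is at least $1-2\eps$. Hence $\gamma(S')\leq J(\hat P_1,\hat P_2)+2\eps$. The set $\hat S$ is covered by $S'$, $\B\cap\{\hat P_2>\eps\}$ and $\R^n\setminus\B$, so $\gamma(\hat S)\leq\opt_k(\mu)+8\eps$.
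\end{proof}

\begin{Corollary}\label{cor-models}
Each of the following tasks can be solved, with probability at least $2/3$, in time $n^{O(k^{1/3}\eps^{-2/3}\log^4(k/\eps))}$.
\begin{enumerate}[(i)]
\item Learning from positive examples: given samples from $\gamma(\cdot\,|K)$, where $K\in\Sc_k$ and $\gamma(K)\geq\eps$, find $S$ with $\gamma(S\triangle K)\leq\eps$.
\item Reliable agnostic learning: given samples $(x,y)$, where $x\sim\gamma$ and the label $y\in\{0,1\}$ is arbitrary, find $S$ with $\P(x\notin S,\,y=1)\leq\eps$ and
\[
\P(x\in S,\,y=0)\leq\P(x\in K,\,y=0)+\eps
\]
for every $K\in\Sc_k$ such that $\P(x\notin K,\,y=1)=0$. This includes PAC learning under $\gamma$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(i) The overlap assumption holds with $f=\one_K$. We solve the one-class problem with accuracy $\eps/3$. Then $\gamma(K\setminus S)\leq\eps/3$, and $\gamma(S\setminus K)=\gamma(S)-\gamma(K)+\gamma(K\setminus S)\leq2\eps/3$.

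(ii) We estimate $\pi=\P(y=1)$ within $\eps/4$, and return the empty set if the estimate is at most $3\eps/4$. Otherwise $\pi\geq\eps/2$. The law $\mu$ of $x$ given $y=1$ then satisfies \textbf{(H$\mu,\eps/2$)} with $f(x)=\P(y=1\,|\,x)$, and we solve the one-class problem for $\mu$ with accuracy $\eps/2$. This bounds $\P(x\notin S,\,y=1)$. Every admissible $K$ has $\mu(K)=1$, so
\[
\P(x\in S,\,y=0)=\gamma(S)-\pi\mu(S)\leq\gamma(K)-\pi+\eps=\P(x\in K,\,y=0)+\eps .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec5}

\subsection{A moment-matching density}

Let $k\geq4$, $N=\lfloor k/4\rfloor$ and $d=N^2$. We identify $\R^d$ with the Hermitian $N\times N$ matrices, equipped with the Frobenius norm. Then $\gamma$ is the law of the Gaussian unitary ensemble, and the eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\varphi(\lambda_i)$. We use three known facts about it.

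\begin{enumerate}[(a)]
\item Let $(\pi_j)$ be the orthonormal Hermite polynomials. For bounded measurable $f$ and $M_f=\big(\int\pi_i\pi_jf\,d\gamma\big)_{0\leq i,j<N}$, we have $\E\prod_if(\lambda_i)=\det M_f$ and $\E\sum_if(\lambda_i)=\Tr M_f$ (see \cite{AGZ10}).
\item The variable $N^{1/6}(\lmax-2\sqrt N)$ converges in law to the Tracy--Widom distribution, which is continuous and unbounded above \cite{TW94}. So there is $c_0>0$ such that $\P(\lmax>2\sqrt N+3N^{-1/6})\geq c_0$ for all $N$.
\item The mean spectral distribution of $X/\sqrt N$ is within $C/N$ of the semicircle law in Kolmogorov distance \cite{GT05}. So for $t\geq1$, the expected number of eigenvalues with $|\lambda_i|\geq2\sqrt N-tN^{-1/6}$ is at most $Ct^{3/2}$.
\end{enumerate}

We set
\[
D_0=\lceil N^{1/3}\rceil,\qquad m=N+D_0,\qquad a=2\sqrt m,\qquad b=m^{-1/6},\qquad\theta=a+b,
\]
and $K^*=\{X:-\theta I\preceq X\preceq\theta I\}$. Separating real and imaginary parts shows that $K^*$ is a spectrahedron of size $4N$, and hence of size $k$ after padding. Since $2\sqrt N\leq\theta\leq2\sqrt N+3N^{-1/6}$, fact (b) gives
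\begin{equation}\label{Kstar}
\gamma(K^*)\leq1-c_0 .
\end{equation}

\begin{Proposition}\label{prop-H}
There are an absolute constant $C_0$ and a function $H:\R^d\to[0,\infty)$, vanishing outside $K^*$, such that $\int H^2d\gamma\leq C_0$ and
\[
\int PH\,d\gamma=\int P\,d\gamma\qquad\text{for every polynomial $P$ of degree at most } D_0 .
\]
\end{Proposition}

We first solve a problem in one variable: the Gaussian mass outside $[-\theta,\theta]$ is moved to $[-a,a]$ without changing the first moments. The analytic function used for this comes from the theory of weighted polynomials of Mhaskar and Saff \cite{MS84}.

\begin{Lemma}\label{lem-sweep}
There is a real function $u$ on $[-a,a]$ such that $|u(x)|\leq\dfrac b{4(\theta-|x|)}\leq\dfrac14$ and
\[
\int_{-a}^aPu\,d\gamma=\int_{|z|>\theta}P\,d\gamma\qquad\text{for every polynomial $P$ of degree less than } 2m .
\]
\end{Lemma}

\begin{proof}
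On $\mathbb C\setminus[-a,a]$, let $s(z)$ be the branch of $\sqrt{z^2-a^2}$ with $s(z)\sim z$ at infinity, and define
\[
\Psi(z)=\exp\Big(-\frac{z(z-s(z))}2\Big)\Big(\frac{z+s(z)}a\Big)^{-2m}.
\]
This function is analytic, even, bounded, and $O(|z|^{-2m})$ at infinity. On the cut, $s$ has boundary values $\pm i\sqrt{a^2-x^2}$. So the boundary values $\Psi_\pm(x)$ from above and below are conjugate and have modulus $e^{-x^2/2}$. In particular, $\chi(x)=e^{x^2/2}\,\mathrm{Im}\,\Psi_+(x)$ satisfies $|\chi|\leq1$.

For real $z\geq a$ we have $\Psi(z)=e^{-z^2/2+G(z)}$, where
\[
G(z)=\frac{zs(z)}2-2m\log\frac{z+s(z)}a .
\]
Here $G(a)=0$, and $G'=s$ because $a^2=4m$. Since $s(z)\geq\sqrt{2a(z-a)}$, we get $G(a+bt)\geq\frac43t^{3/2}\geq t$ for $t\geq1$. Therefore
\begin{equation}\label{tailG}
\int_\theta^\infty e^{-G(z)}dz\leq b/e .
\end{equation}

If $\deg P<2m$, then $P\Psi$ vanishes at infinity. Cauchy's formula, with the contour shrunk onto the cut, gives for real $z$ with $|z|>a$
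\[
P(z)e^{-z^2/2}=\frac{e^{-G(|z|)}}\pi\int_{-a}^a\frac{P(x)\chi(x)e^{-x^2/2}}{x-z}\,dx .
\]
Integrating over $|z|>\theta$ yields the required identity, with
\[
u(x)=\frac{\chi(x)}\pi\int_{|z|>\theta}\frac{e^{-G(|z|)}}{x-z}\,dz .
\]
The bound on $u$ follows from \eqref{tailG} and $2/(\pi e)<1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-H}]
Define $h(x)=1+u(x)$ for $|x|\leq a$, $h(x)=1$ for $a<|x|\leq\theta$, and $h(x)=0$ for $|x|>\theta$. By Lemma \ref{lem-sweep}, $h\geq0$, and $h\,d\gamma$ has the same moments as $\gamma$ in all degrees less than $2m$. We set $H(X)=\prod_ih(\lambda_i(X))$, which vanishes outside $K^*$.

\medskip
\noindent\textit{Step 1. Moments.} Both $H$ and $\gamma$ are invariant under unitary conjugation, so we may replace $P$ by its average over conjugations. This average is a polynomial of degree at most $D_0$ in the eigenvalues. Its product with $\prod_{i<j}(\lambda_i-\lambda_j)^2$ has degree at most $2N-2+D_0<2m$ in each $\lambda_i$. Integrating one eigenvalue at a time, we can remove the factors $h(\lambda_i)$ without changing the integral.

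\medskip
\noindent\textit{Step 2. Second moment.} Write $h^2=1+2(h-1)+(h-1)^2$. The products $\pi_i\pi_j$ in fact (a) have degree less than $2m$, so $M_{h-1}=0$. As $M_{(h-1)^2}$ is positive semidefinite,
\[
\int H^2d\gamma=\det\big(I+M_{(h-1)^2}\big)\leq\exp\Big(\E\sum_i(h(\lambda_i)-1)^2\Big).
\]
The bound on $u$ gives $(h(x)-1)^2\leq\sum_{j\geq0}4^{1-j}\one\{|x|\geq\theta-2^jb\}$. Since $\theta\geq2\sqrt N$ and $b\leq N^{-1/6}$, fact (c) bounds the exponent by $C\sum_{j\geq0}4^{-j}2^{3j/2}$, which is finite.
\end{proof}

\subsection{Optimality of the learning exponent}

\begin{Theorem}\label{thm-lower}
There are absolute constants $\eps_0,c,C>0$ such that the following holds for $k\geq4$, $n\geq Ck^4$ and $\eps\leq\eps_0$. No SQ algorithm that makes at most $e^{c\sqrt n}$ queries of tolerance $n^{-ck^{1/3}}$ solves the one-class problem with accuracy $\eps$ for every $\mu$ satisfying \textbf{(H$\mu,\eps$)}.
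\end{Theorem}

\begin{proof}
We hide $H$ in a random subspace, following \cite{DKS17}. For a $d\times n$ matrix $V$ with orthonormal rows, let $d\mu_V(x)=H(Vx)\,d\gamma(x)$.

\medskip
\noindent\textit{Step 1. The instances are admissible.} The probability measure $\mu_V$ is carried by the spectrahedron $\{x:Vx\in K^*\}$. By \eqref{Kstar}, $\opt_k(\mu_V)\leq1-c_0$. Since $H=\min(H,1)\max(H,1)$, the Cauchy--Schwarz inequality gives
\[
1\leq(1+C_0)\int\min(H,1)\,d\gamma .
\]
So \textbf{(H$\mu_V,\eps$)} holds for $\eps\leq\eps_0:=\min\{c_0/4,\,1/(1+C_0)\}$.

\medskip
\noindent\textit{Step 2. The algorithm cannot see $V$.} We answer every query by its expectation under $\gamma$. The queries and the returned set $S$ are then independent of $V$. We choose $V$ as in Proposition \ref{prop-embed}, which we apply with $g=H-1$ and degree $D_0$ to each query and to $\one_S$.

We have $k^{1/3}/2\leq D_0\leq2k^{1/3}$. For $C$ large and $c$ small, a union bound shows that, with probability at least $9/10$, all these functions have the same expectation under $\mu_V$ and $\gamma$ up to
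\[
\sqrt{2C_0}\,n^{-D_0/8}\leq\min\big\{n^{-ck^{1/3}},\,c_0/4\big\}.
\]
On this event our answers are valid for $\mu_V$, and success would imply
\[
1-\eps\leq\mu_V(S)\leq\gamma(S)+c_0/4\leq1-3c_0/4+\eps .
\]
This is false for $\eps\leq c_0/4$. Now let the oracle for $\mu_V$ give the Gaussian answer whenever that answer is valid. For some $V$, the algorithm then succeeds with probability at most $1/10$.
\end{proof}

\subsection{Surface area and agnostic learning}

The same density shows that the bounds known for polytopes cannot be extended to spectrahedra.

\begin{Corollary}\label{cor-lower}
There are absolute constants $c,C>0$ such that the following hold for $k\geq4$.
\begin{enumerate}[(i)]
\item We have $\Gamma(K^*)\geq ck^{1/6}$ and $\frac d{ds}\gamma(sK^*)\big|_{s=1}\geq ck^{2/3}$. In particular, the exponent in \eqref{deriv} is optimal.
\item For $n\geq Ck^4$, no SQ algorithm that makes at most $e^{c\sqrt n}$ queries of tolerance $n^{-ck^{1/6}}$ agnostically learns $\Sc_k$ under $\gamma$ with excess error $c$ and probability $2/3$.
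\end{enumerate}
\end{Corollary}

\begin{proof}
Let $f=\one_{K^*}$, and let $f=\sum_jf_j$ be its Hermite expansion by degree. By \eqref{Kstar}, $\int f(H-1)\,d\gamma\geq c_0$. The function $H-1$ is orthogonal to the polynomials of degree at most $D_0$, so
\[
\sum_{j>D_0}\|f_j\|_2^2\geq c_1:=c_0^2/C_0 .
\]
Let $x,y$ be independent with law $\gamma$, and set $x_t=x\cos t+y\sin t$. For $t=D_0^{-1/2}$, the bound $\cos t\leq e^{-t^2/2}$ gives
\begin{equation}\label{NS}
\E|f(x)-f(x_t)|=2\sum_j(1-\cos^jt)\|f_j\|_2^2\geq2(1-e^{-1/2})c_1\geq\tfrac34c_1 .
\end{equation}

\noindent(i) By Ledoux's inequality \cite{Led94}, the left side of \eqref{NS} is at most $\sqrt{2/\pi}\;t\,\Gamma(K^*)$. This gives the first bound. The set $K^*$ has barycenter $0$ and contains the Euclidean ball of radius $\theta$. So \eqref{div} shows that the derivative is at least $\theta\,\Gamma(K^*)$, which gives the second bound.

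\medskip
\noindent(ii) As in \cite{DKPZ21}, we pass from noise sensitivity to $L^1$ approximation and then use duality. Let $P$ have degree $j$ and satisfy $\|f-P\|_1\leq c_1/4$, so that $\|P\|_1\leq2$. The function $\psi(s)=P(x_s)$ is a trigonometric polynomial of degree at most $j$, so $\int_0^{2\pi}|\psi'|\leq j\int_0^{2\pi}|\psi|$ (see \cite[Chapter X]{Zyg}). By rotation invariance, $\E|\psi'(s)|\leq2j$ for every $s$. Then \eqref{NS} gives $\frac34c_1\leq\frac12c_1+2jt$, that is,
\[
j\geq D_1:=\big\lceil c_1\sqrt{D_0}/8\big\rceil .
\]
By the Hahn--Banach theorem, there is $g:\R^d\to[-1,1]$, orthogonal to the polynomials of degree less than $D_1$, with $\int fg\,d\gamma\geq c_1/4$.

Give $x\in\R^n$ the label $1$ with probability $(1+g(Vx))/2$, and the label $0$ otherwise. A set $S$ then has error $\frac12-\int_Sg(Vx)\,d\gamma$, so some spectrahedron has error at most $\frac12-c_1/4$. We answer each query $\phi$ as if the label were an independent fair bit. The error of this answer is
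\[
\int\tfrac12\big(\phi(x,1)-\phi(x,0)\big)g(Vx)\,d\gamma .
\]
We now argue as in Theorem \ref{thm-lower}, using Proposition \ref{prop-embed} with degree $D_1$. With probability at least $9/10$, all the answers are valid and the returned set has error at least $\frac12-\sqrt2\,n^{-D_1/8}\geq\frac12-c_1/8$.
\end{proof}

\appendix

\section{Correlation estimates for random embeddings}

The following estimate is standard in SQ lower bounds \cite{Szo09,DKS17,DKPZ21}. We include a proof to make the dependence on the dimensions explicit.

\begin{Proposition}\label{prop-embed}
Let $d\leq\sqrt n/100$ and $D\geq1$. There is a random $d\times n$ matrix $V$ with orthonormal rows and with the following property. If $g\in L^2(\R^d,\gamma)$ is orthogonal to the polynomials of degree less than $D$, then for every measurable $\phi:\R^n\to[-1,1]$,
\[
\P\Big(\Big|\int\phi(x)g(Vx)\,d\gamma(x)\Big|>\sqrt2\,\|g\|_2\,n^{-D/8}\Big)\leq2n^{D/4}e^{-\sqrt n/30}.
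\]
\end{Proposition}

\begin{proof}
Let $V,V'$ be independent and uniformly distributed among the matrices with orthonormal rows. For fixed unit vectors $w,w'\in\R^d$, concentration on the sphere gives $\P(|w^\top VV'^\top w'|>t)\leq2e^{-nt^2/2}$. Using $1/4$-nets of cardinality $9^d$, we get
\[
\P\big(\|VV'^\top\|>n^{-1/4}\big)\leq2\cdot9^{2d}e^{-\sqrt n/8}\leq2e^{-0.08\sqrt n}.
\]
By a union bound, there is a family of $\lfloor e^{\sqrt n/30}\rfloor$ such matrices in which every two distinct members satisfy $\|VV'^\top\|\leq n^{-1/4}$. We take $V$ uniform in this family.

Write $g_V(x)=g(Vx)$. Identify the Hermite component of $g$ of degree $j$ with a symmetric tensor $g_j$ of the same norm. For distinct members of the family,
\[
|\langle g_V,g_{V'}\rangle|=\Big|\sum_{j\geq D}\big\langle g_j,(VV'^\top)^{\otimes j}g_j\big\rangle\Big|\leq n^{-D/4}\|g\|_2^2 .
\]
Suppose that $r\geq1$ members satisfy $|\langle\phi,g_V\rangle|>\sqrt2\,\|g\|_2\,n^{-D/8}$. We add the corresponding functions $g_V$ with the signs of these inner products. Since $\|\phi\|_2\leq1$,
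\[
2r^2n^{-D/4}\|g\|_2^2\leq\Big\|\sum\pm g_V\Big\|_2^2\leq\big(r+r^2n^{-D/4}\big)\|g\|_2^2 .
\]
Hence $r\leq n^{D/4}$, which proves the claim.
\end{proof}

\end{document}
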